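# A short convergence proof for a penalty trust-region method in nonlinear bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of El-Sobky and Abo-Elnaga for their penalty trust-region method. The hypotheses are theirs: smooth and bounded problem data, bounded Hessian approximations, and a bounded penalty parameter. The proof shows that the predicted reduction divided by the trust-region radius has lower limit zero, and that this one ratio controls both terms of the stationarity measure. It needs no analysis of active-set changes, no Lipschitz constant, and no lower bound on the radius. We also treat an unbounded penalty parameter, where the conclusion must be weakened, as a two-variable example shows.

**Key Words:** Bilevel optimization; Quadratic penalty; Trust-region; Predicted reduction; Global convergence.

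**MSC 2010:** 90C30, 65K05.

## 1 Introduction

In a nonlinear bilevel optimization problem, a leader chooses $x$ and a follower responds with $y$:

$$\begin{array}{ll}\min_{x,y} & f_u(x,y)\\ \textit{subject to} & g_u(x,y)\le 0,\\ & y\in\operatorname{argmin}_{y'}\{f_l(x,y') : g_l(x,y')\le 0\}.\end{array}\tag{1.1}$$

El-Sobky and Abo-Elnaga [3] replace the follower's problem by its Karush-Kuhn-Tucker conditions, with multiplier $\lambda$. In the variable $\bar x=(x,y,\lambda)\in\Re^n$, this gives a program of the form

$$\min\ f_u(\bar x)\quad\textit{subject to}\quad P_i(\bar x)=0\ \ (i\in E),\qquad P_i(\bar x)\le 0\ \ (i\in I).\tag{1.2}$$

As in [3, Section 1], $f_u$ and $P$ are twice continuously differentiable on $\Re^n$.

Following Dennis, El-Alem, and Williamson [2], let $Z(\bar x)$ be the diagonal matrix whose $i$th entry is $0$ if $i\in I$ and $P_i(\bar x)<0$, and is $1$ otherwise. The method of [3] takes trust-region steps on the penalty function

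$$\ell(\bar x;\rho)=f_u(\bar x)+\frac{\rho}{2}\|Z(\bar x)P(\bar x)\|^2 .$$

Here $\|ZP\|^2=\sum_{E}P_i^2+\sum_I\max\{P_i,0\}^2$, and $\frac12\max\{t,0\}^2$ has the continuous derivative $\max\{t,0\}$. So $\ell(\cdot\,;\rho)$ is continuously differentiable, with

$$\nabla\ell=\nabla f_u+\rho\,c,\qquad\text{where } c=\nabla P\,Z\,P.\tag{1.3}$$

The main result of [3], Theorem 3.12, states that

$$\liminf_{k\to\infty}\,\big[\,\|\nabla f_{u_k}\|+\|\nabla P_kZ_kP_k\|\,\big]=0.\tag{1.4}$$

Its hypotheses are $S_1$-$S_3$ below, together with the standing assumption of [3, Section 3.4] that the penalty parameters $\rho_k$ are bounded. We prove (1.4) under exactly these hypotheses. The last one is not repeated in the statement of Theorem 3.12, but (1.4) is false without it.

The only earlier proof known to us is the one in [3]. It rests on eight lemmas (3.3-3.7 and 3.10-3.12), three of them quoted from other papers. They track the changes of $Z$, bound the model error to second order, compute the Cauchy decrease, and find a step length below which no step is rejected. The radius is then bounded below. This is the standard scheme for trust-region methods; see [1, Chapter 6] and, for a recent general form, [8].

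We work instead with the ratio of predicted reduction to radius. A rejected step predicts at least as much reduction as the accepted step that replaces it. This fact forces the ratio to have lower limit zero, by an argument that involves neither a stationarity measure nor the Cauchy decrease. Two inequalities then give (1.4).

Several ingredients come from earlier work. Summing the step lengths to make the iterates converge is a classical device; see Powell [7] and Moré [6]. Lemma 3.1 is Powell's Cauchy estimate with the step length left free. Examining the last rejected step is usual in methods that reset the radius, such as that of Friedlander, Martínez, and Santos [4]. The decrease of the model along the conjugate gradient path is due to Steihaug [9], and monotonicity of the predicted reduction in the radius is a hypothesis in the abstract theory of Manns [5]. Our contribution is to organize the proof around the one ratio, and to give a brief treatment of unbounded $\rho_k$.

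Section 2 recalls the algorithm, Section 3 gives the proofs, Section 4 contains the example, and Section 5 concludes. A subscript $k$ means evaluation at $\bar x_k$, and $\nabla\ell_k=\nabla f_{u_k}+\rho_kc_k$. The columns of $\nabla P$ are the gradients $\nabla P_i$. Norms are Euclidean.

## 2 Description of the Algorithm

Let $H_k$ be the Hessian of $f_u$ at $\bar x_k$ or a symmetric approximation of it, and put $B_k=H_k+\rho_k\nabla P_kZ_k\nabla P_k^T$. The predicted and actual reductions of a step $s$ are

$$Pred_k(s)=-\nabla\ell_k^Ts-\tfrac12s^TB_ks,\qquad Ared_k(s)=\ell(\bar x_k;\rho_k)-\ell(\bar x_k+s;\rho_k).$$

### 2.1 How a trial step is computed

The step comes from Steihaug's conjugate gradient method [9]. It is zero if $\nabla\ell_k=0$. Otherwise the method follows a polygonal path of at most $n$ pieces, starting from $u_0=0$ with $v_0=w_0=-\nabla\ell_k$.

From $u_j$ the path runs in the direction $v_j$. If $v_j^TB_kv_j\le0$, this piece is an infinite ray. Otherwise it ends at the maximizer $u_{j+1}$ of $Pred_k$ on that line. Put $w_{j+1}=\nabla Pred_k(u_{j+1})$. The path stops there if $\|w_{j+1}\|\le\varepsilon_0\|w_0\|$ for a given tolerance $\varepsilon_0$, and otherwise continues in the direction

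$$v_{j+1}=w_{j+1}+\frac{\|w_{j+1}\|^2}{\|w_j\|^2}\,v_j .$$

The trial step $s_k(\delta)$ for a radius $\delta$ is the first point of the path with norm $\delta$, or its endpoint if there is no such point. (The listing in [3] omits Steihaug's boundary test on pieces of positive curvature. That test is needed for the constraint $\|s\|\le\delta$, which [3] imposes and uses.)

Exact maximization gives $w_{j+1}^Tv_j=0$, so every piece starts with slope $w_j^Tv_j=\|w_j\|^2>0$. Thus $Pred_k$ increases along the whole path. Since the path does not depend on $\delta$,

$$Pred_k(s_k(\delta))\ \text{ is nondecreasing in }\delta.\tag{2.1}$$

The first piece reaches the best point of the steepest descent ray within the trust region. Hence

$$Pred_k(s_k(\delta))\ \ge\ Pred_k\!\left(-r\frac{\nabla\ell_k}{\|\nabla\ell_k\|}\right)\ \ge\ r\|\nabla\ell_k\|-\tfrac12\|B_k\|r^2,\qquad 0<r\le\delta.\tag{2.2}$$

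### 2.2 How the step is tested and the radius updated

Fix $0<\tau_1<\tau_2\le1$, $0<\eta_1<1<\eta_2$, and $0<\delta_{min}<\delta_{max}$. The initial radius lies in $[\delta_{min},\delta_{max}]$.

A trial step $s$ is accepted if $Pred_k(s)>0$ and $Ared_k(s)\ge\tau_1Pred_k(s)$. Otherwise a new one is computed with radius $\eta_1\|s\|$. From now on $s_k$ is the accepted step, $\delta_k$ is the radius that produced it, and $Pred_k=Pred_k(s_k)$. The next iterate is $\bar x_{k+1}=\bar x_k+s_k$.

The next iteration starts with radius $\max\{\delta_k,\delta_{min}\}$ if $Ared_k(s_k)<\tau_2Pred_k$, and with radius $\min\{\delta_{max},\max\{\delta_{min},\eta_2\delta_k\}\}$ otherwise. So every iteration starts with a radius in $[\delta_{min},\delta_{max}]$. In particular $\delta_k\le\delta_{max}$, and

$$\delta_k<\delta_{min}\ \Longrightarrow\ \delta_k=\eta_1\|t_k\|\ \text{ for a step $t_k$ rejected at iteration $k$}.\tag{2.3}$$

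### 2.3 How the penalty parameter is updated

The rule is adapted in [3] from Yuan [10]. Start with $\rho_0=1$. If

$$Pred_k\ge\|c_k\|\min\{\|c_k\|,\delta_k\},\tag{2.4}$$

then $\rho_{k+1}=\rho_k$. Otherwise $\rho_{k+1}=2\rho_k$.

The algorithm stops when $\|\nabla f_{u_k}\|+\|c_k\|\le\epsilon_1$, or when the first trial step of an iteration has norm at most $\epsilon_2$. Statements about $k\to\infty$ refer to a run with infinitely many iterates, and we allow $\epsilon_1=\epsilon_2=0$. In such a run $\nabla\ell_k\ne0$ for all $k$, because a zero step stops the algorithm.

## 3 Convergence Analysis

The main theorem needs only Lemmas 3.1 and 3.3.

### 3.1 Assumptions

Let $\Omega$ be a convex set containing the iterates and trial points. The assumptions of [3] are as follows.

[$S_1$] $f_u$ and $P$ are twice continuously differentiable.

[$S_2$] $f_u$, $\nabla f_u$, $\nabla^2f_u$, $P$, and $\nabla P$ are bounded on $\Omega$.

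[$S_3$] The sequence $\{H_k\}$ is bounded.

Since $\rho_k\ge1$, they give a constant $b$ with $\|B_k\|\le b\rho_k$ for all $k$.

### 3.2 A basic lemma

**Lemma 3.1** *Assume $S_1$-$S_3$. For $0<r\le\delta_k$,*

$$\|\nabla\ell_k\|\le\frac{Pred_k}{r}+b\rho_kr.\tag{3.1}$$

*Proof.* Take $\delta=\delta_k$ in (2.2) and divide by $r$. ∎

### 3.3 Convergence when $\rho_k$ is unbounded

This case lies outside the main theorem. It is studied in Lemmas 3.1, 3.2, 3.8, and 3.9 of [3]. Here it is handled by one choice of $r$ in (3.1).

**Lemma 3.2** *Assume $S_1$-$S_3$ and $\rho_k\to\infty$. Let $K$ be the infinite set of iterations at which $\rho_k$ is doubled, and let $F=\sup_k\|\nabla f_{u_k}\|$. For all large $k\in K$,*

$$\|c_k\|\le\frac{2F}{\rho_k},\qquad\|\nabla\ell_k\|\le\frac{2(1+b)F}{\sqrt{\rho_k}}.\tag{3.2}$$

*Every limit point of $\{\bar x_k\}_{k\in K}$ is stationary for $\|ZP\|^2$. If it is feasible, it is a Fritz John point of (1.2).*

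*Proof.* Let $k\in K$ and $m=\min\{\|c_k\|,\delta_k\}$. Since (2.4) fails, $0<Pred_k<\|c_k\|m$. Taking $r=m/\sqrt{\rho_k}$ in (3.1) gives

$$\rho_k\|c_k\|-F\ \le\ \|\nabla\ell_k\|\ \le\ (1+b)\sqrt{\rho_k}\,\|c_k\|.$$

Once $\sqrt{\rho_k}\ge2(1+b)$, the right side is at most $\frac12\rho_k\|c_k\|$. This proves the first bound in (3.2), and substituting it on the right proves the second.

Let $\bar x_k\to\bar x_*$ along a subsequence of $K$. Then $c(\bar x_*)=0$ by continuity. Scale the vectors $(1,\rho_kZ_kP_k)$ to unit length and take a limit point $(\beta,\mu)$. Their lengths before scaling are at least $1$ and $\nabla\ell_k\to0$, so

$$\beta\nabla f_u(\bar x_*)+\nabla P(\bar x_*)\mu=0 .$$

Clearly $\beta\ge0$. For $i\in I$ we have $(Z_kP_k)_i=\max\{P_i(\bar x_k),0\}$, so $\mu_i\ge0$, with $\mu_i=0$ if $P_i(\bar x_*)<0$. At a feasible point these are the Fritz John conditions. ∎

### 3.4 Convergence when $\rho_k$ is bounded

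A bounded parameter is doubled only finitely often. So for all large $k$ it equals a constant $\tilde\rho$, and (2.4) holds. Write $\ell=\ell(\cdot\,;\tilde\rho)$.

**Lemma 3.3** *Assume $S_1$-$S_3$ and that $\{\rho_k\}$ is bounded. Then $\liminf_{k\to\infty}Pred_k/\delta_k=0$.*

*Proof.* Suppose that $Pred_k\ge\gamma\delta_k$ for some $\gamma>0$ and all large $k$. Then

$$\ell(\bar x_k)-\ell(\bar x_{k+1})\ge\tau_1\gamma\delta_k$$

for large $k$. Since $\ell\ge f_u$ is bounded below on the iterates, $\sum\delta_k<\infty$. Hence $\delta_k\to0$ and, as $\|s_k\|\le\delta_k$, the iterates converge to some $\bar x_*\in\Re^n$.

By (2.3), for large $k$ we have $\delta_k=\eta_1\|t_k\|$ with $t_k$ a rejected step. It was computed with a radius larger than $\delta_k$, so (2.1) gives

$$Pred_k(t_k)\ \ge\ Pred_k\ \ge\ \gamma\eta_1\|t_k\|\ >\ 0.\tag{3.3}$$

By the mean value theorem, for some $\xi_k\in(0,1)$,

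$$Ared_k(t_k)-Pred_k(t_k)=\big[\nabla\ell(\bar x_k)-\nabla\ell(\bar x_k+\xi_kt_k)\big]^Tt_k+\tfrac12t_k^TB_kt_k=o(\|t_k\|),\tag{3.4}$$

because $t_k\to0$, $\nabla\ell$ is continuous at $\bar x_*$, and $\|B_k\|\le b\tilde\rho$. By (3.3) and (3.4), $Ared_k(t_k)/Pred_k(t_k)\to1>\tau_1$. So $t_k$ is accepted for large $k$, a contradiction. ∎

**Theorem 3.4** ([3, Theorem 3.12]) *Assume $S_1$-$S_3$ and that $\{\rho_k\}$ is bounded. Then*

$$\liminf_{k\to\infty}\,\big[\,\|\nabla f_{u_k}\|+\|\nabla P_kZ_kP_k\|\,\big]=0 .$$

*Proof.* Put $\sigma_k=Pred_k/\delta_k>0$, and let $k$ be large with $\sigma_k\le1$. Dividing (2.4) by $\delta_k$, and taking $r=\sqrt{\sigma_k}\,\delta_k$ in (3.1), we obtain

$$\|c_k\|\min\Big\{\frac{\|c_k\|}{\delta_{max}},1\Big\}\le\sigma_k,\qquad\|\nabla\ell_k\|\le(1+b\tilde\rho\,\delta_{max})\sqrt{\sigma_k}.\tag{3.5}$$

By Lemma 3.3, $\sigma_k\to0$ along a subsequence. Along it $c_k\to0$ and $\nabla\ell_k\to0$, and hence $\nabla f_{u_k}=\nabla\ell_k-\tilde\rho c_k\to0$. ∎

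The following remarks are not needed for the theorem.

**Remark 3.5** (Termination). No iteration rejects infinitely many steps. If one did, its radii $\delta$ would tend to zero with $\nabla\ell_k\neq0$ fixed. By (2.2) the predicted reductions would be at least $\delta\|\nabla\ell_k\|-O(\delta^2)$, while the actual reductions would differ from them by $o(\delta)$. Some step would then be accepted. So under the hypotheses of Theorem 3.4, the algorithm stops after finitely many trial steps whenever $\epsilon_1>0$.

**Remark 3.6** (Other step solvers). Theorem 3.4 holds for any trial steps in the trust region that achieve a fixed fraction $\varphi\in(0,1]$ of the Cauchy decrease. In (3.1), replace $Pred_k$ by $Pred_k/\varphi$. Property (2.1) was used only in (3.3). There we have $\gamma\le Pred_k/\delta_k\le\|\nabla\ell_k\|+b\tilde\rho\delta_k$, so for large $k$

$$Pred_k(t_k)\ge\varphi\|t_k\|\big(\|\nabla\ell_k\|-b\tilde\rho\|t_k\|\big)\ge\tfrac12\varphi\gamma\|t_k\|,$$

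which serves in place of (3.3).

**Remark 3.7** (The full limit). If in addition the iterates are bounded, the lower limit in Theorem 3.4 is a limit. Indeed, suppose $\sigma_k\ge\gamma>0$ along a subsequence. Since $\sum Pred_k<\infty$, we have $\delta_k\to0$ along it, and (3.3) holds there. So does (3.4), because $\nabla\ell$ is uniformly continuous on bounded sets. This is the same contradiction as before. Thus $\sigma_k\to0$, and (3.5) applies to all large $k$.

## 4 Application

We apply the results to a problem for which (1.4) fails although $S_1$-$S_3$ hold.

**Problem 1:**

$$\begin{array}{ll}\min_{x,y} & f_u=\frac12x^2+\frac13y^3-y\\ \textit{subject to} & y\in\operatorname{argmin}_{y'}\ \frac12(y')^2 .\end{array}$$

Its solution is $(0,0)$. In the form (1.2) it has the single equality constraint $P=y=0$. Run the algorithm from $(0,\frac23)$ with exact Hessians and $\epsilon_1=\epsilon_2=0$. We claim that for every $k$,

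$$x_k=0,\qquad 0<y_k\le\tfrac23,\qquad G_k:=y_k^2-1+\rho_ky_k>0.\tag{4.1}$$

This holds for $k=0$, where $G_0=\frac19$. Assume it for $k$. Then $\nabla\ell_k=(0,G_k)$ and $B_k=\operatorname{diag}(1,2y_k+\rho_k)$. So the first trial step is $s=(0,-a)$ with $0<a\le G_k/(2y_k+\rho_k)$. Expanding the cubic gives $Ared_k(s)=Pred_k(s)+a^3/3$, and $Pred_k(s)>0$, so the step is accepted. Moreover,

$$y_k>y_{k+1}\ge\frac{y_k^2+1}{2y_k+\rho_k}>0,\qquad G_{k+1}\ge G_k-(2y_k+\rho_k)a+a^2\ge a^2>0,$$

where the bound on $G_{k+1}$ uses $\rho_{k+1}\ge\rho_k$. This proves (4.1).

The run is therefore infinite, and $S_1$-$S_3$ hold with $\Omega=[-1,1]^2$. Yet $\|\nabla f_{u_k}\|=1-y_k^2\ge\frac59$ for all $k$, so (1.4) fails.

By Theorem 3.4, $\rho_k\to\infty$. Lemma 3.2 then gives $y_k=\|c_k\|\to0$ along $K$. Since $y_k$ decreases, the whole sequence converges to the solution $(0,0)$.

## 5 Conclusions

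Under $S_1$-$S_3$ and with a bounded penalty parameter, the convergence theorem of [3] follows from one fact: the ratio $Pred_k/\delta_k$ cannot stay away from zero. The bound on the parameter cannot be dropped from that theorem. Without it, Lemma 3.2 and Theorem 3.4 together still show that every infinite run satisfying $S_1$-$S_3$ has

$$\liminf_{k\to\infty}\,\big[\,\|\nabla f_{u_k}+\rho_k\nabla P_kZ_kP_k\|+\|\nabla P_kZ_kP_k\|\,\big]=0 .$$
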